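# Geometric Stochastic Navigation Filter under Small Feature Noise: Global Mean-Square Boundedness and Asymptotically Narrowest Position and Velocity Funnels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies guaranteed performance for attitude, position, and linear velocity estimation on $\mathbb{SE}_2(3)$ when both the inertial measurement unit (IMU) and the features carry white noise. The vehicle has bounded position and speed, but its angular velocity and acceleration are unrestricted. A continuous-time filter with two scalar gains is proposed. If the feature noise is nondegenerate and its known level $\rho$ is small enough, the errors are exponentially bounded in the mean square from every initial estimate. With any prescribed probability below one, they also obey explicit envelopes from the end of a short transient until an explicit horizon. For constant $\rho\to0$ and horizons $T\ge1$ with $\log T=o(\rho^{-1/2})$, the suitably tuned filter has minimax position and velocity envelopes among all causal estimators, leading constants included. Fixed funnels whose velocity radius is below the speed bound can be held for a time $\exp(\Theta/\sqrt\rho)$, and the best $\Theta$ is located between two explicit constants.

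## I. Introduction

A vehicle without satellite positioning often has to navigate with a low-cost IMU and a vision unit that observes known features. For safe operation, a small average error is not sufficient. The error should enter a prescribed set and remain there throughout the mission. Since both sensors are noisy, one needs to know how small this set can be and how long it can be held.

The noise-free problem is well understood. Attitude can be recovered almost globally by the complementary filter on $\mathbb{SO}(3)$ [2]. On $\mathbb{SE}_2(3)$, the invariant extended Kalman filter is locally stable [3], and the hybrid observers of Wang and Tayebi are globally exponentially stable [4]. Recent developments are surveyed in [5]. For noisy invariant filters, Barrau and Bonnabel used the diffusion caused by noise to prove that the error forgets its initial law [6].

The closest work is that of Hashim, Abouheaf, and Abido [1], who combined a stochastic navigation observer [7] with prescribed performance functions (PPFs) [8]. Their Theorem 1 states that the attitude and position errors remain in prescribed funnels, and that all errors are almost semi-globally uniformly ultimately bounded. It has four restrictions: 1) the features are exact, 2) initial attitude errors of $180^\circ$ are excluded, 3) velocity has no funnel, and 4) the transformed errors are assumed bounded, which by [1, Remark 1] is equivalent to the funnel property itself.

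General probabilistic error bounds are known for extended Kalman–Bucy filters under stability conditions [9], for systems with a contraction bound [10], and for input-to-state stable observers with a disturbance envelope [11]. The time for which an error stays in a set has been studied in phase tracking [12]. To our knowledge, the narrowest position and velocity funnels of the navigation problem have not been determined.

For bounded position and speed, as in the proof in [1], and for sufficiently small feature noise, the contributions are as follows:

1) A new filter is exponentially bounded in the mean square from every initial estimate. With any prescribed confidence below one, it confines attitude, position, and velocity up to an explicit horizon. No boundedness of the errors is assumed (Theorem 1).
2) With exact features and a vanishing dither, it holds the funnels of [1] and a velocity funnel for all time with prescribed confidence, even if they shrink to zero (Corollary 1).
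3) When $\log T=o(\rho^{-1/2})$, its position and velocity envelopes are asymptotically minimax over this class of motions (Theorem 2 and Corollary 2).
4) A fixed velocity funnel narrower than the speed bound can be guaranteed forever if the feature noise decays like a small multiple of $(\log t)^{-2}$. This is impossible for a large multiple (Corollary 3).

Section II gives the notation and a probabilistic lemma. Section III describes the model, and Section IV the performance requirement. Section V presents the filter and its analysis. Section VI proves the converse, and Section VII concludes.

## II. Preliminary Material

The Euclidean and operator norms are written $\|\cdot\|$, and $[x]_\times y=x\times y$. For $R\in\mathbb{SO}(3)$, let $\|R\|_{\rm I}=\frac14{\rm Tr}\{\mathbf I_3-R\}$. A triple $(R,P,V)$ is identified with

$$
X=\begin{bmatrix}R&P&V\\0&1&0\\0&0&1\end{bmatrix}\in\mathbb{SE}_2(3).
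$$

For a continuous Itô process $H$, the drift is $\mathcal LH$ and the rate of quadratic variation is $\langle H\rangle'$. Differentials marked by $\circ$ are Stratonovich, and all others are Itô.

The next lemma is a form of the classical exponential supermartingale method; compare [10].

**Lemma 1.** Let $H\ge0$ be a continuous Itô process with deterministic $H(0)$. Let $\alpha(t)>0$ be deterministic and continuous, and let $K\ge0$ and $p>0$ be constants.

1) If $\mathcal LH\le\alpha(K-H)$, then $\mathbb E[H(t)]\le K+H(0)\exp(-\int_0^t\alpha)$.

2) Let $\tau\le\tau'$ be stopping times with $\tau<\infty$, and suppose that $\mathcal LH+\frac p2\langle H\rangle'\le\alpha(K-H)$ on $[\tau,\tau')$. Let $l$ be deterministic, $C^1$, and nondecreasing. Outside an event of probability at most $e^{-l(0)}+\int_0^\infty\alpha e^{-l}dt$,

$$
H(t)\le H(\tau)\exp\Big(-\int_\tau^t\alpha\Big)+K+\frac{l(t)}p\qquad\text{for all finite }t\in[\tau,\tau'].
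$$

*Proof.* For 1), $\exp(\int_0^t\alpha)(H-K)$ is a local supermartingale that is bounded below on compact time intervals. Fatou's lemma gives the claim.

For 2), put $H_1=p\big(H-H(\tau)\exp(-\int_\tau^t\alpha)-K\big)$. Then $\mathcal LH_1+\frac12\langle H_1\rangle'\le-\alpha H_1$. Since $-xe^x\le1$, Itô's formula gives $\mathcal Le^{H_1-l}\le\alpha e^{-l}$. Hence $e^{H_1-l}+\int_t^\infty\alpha e^{-l}$, started at $\tau$ and stopped at $\tau'$, is a nonnegative local supermartingale. Its initial value is at most the stated probability. Apply the maximal inequality at level one. ∎

## III. Problem Formulation

The true motion obeys

$$
\dot R=R[\Omega]_\times,\qquad \dot P=V,\qquad \dot V=Ra+\mathtt g,\tag{1}
$$

where $\mathtt g$ is gravity. The known features are $p_1,\dots,p_n$, with confidence weights $s_i>0$. The integrated sensor outputs are

$$
\begin{aligned}
dZ_\Omega&=\Omega\,dt+dn_\Omega,& dn_\Omega&=\mathcal Q_\Omega d\beta_\Omega,\\
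dZ_a&=a\,dt+dn_a,& dn_a&=\mathcal Q_a d\beta_a,\\
dY_i&=y_i\,dt+\rho(t)s_i^{-1/2}\mathcal Q_i\,d\beta_i,\quad& y_i&=R^\top(p_i-P).
\end{aligned}\tag{2}
$$

The $\beta$'s are independent standard Brownian motions in $\mathbb R^3$, and all initial states are deterministic.

**Assumption 1.** At least three features are noncollinear.

Define $s_T=\sum s_i$, $p_c=s_T^{-1}\sum s_ip_i$, $d_i=p_i-p_c$, $M=\sum s_id_id_i^\top$, and $\bar M={\rm Tr}\{M\}\mathbf I_3-M$. Then

$$
\sum s_id_i=0,\qquad \sum s_i\|d_i\times w\|^2=w^\top\bar Mw.\tag{3}
$$

Thus $\bar M$ is positive definite. Its smallest and largest eigenvalues are denoted by $\lambda$ and $\bar\lambda$. Put $b=p_c-P$.

**Assumption 2.** The inputs $\Omega$ and $a$ are progressively measurable and locally integrable. For some $D,\bar v>0$, one has $\|b\|\le D$ and $\|V\|\le\bar v$ at all times. Such a motion is called *admissible*.

These two bounds correspond to the constants $c_P$ and $c_V$ in the proof in [1].

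**Assumption 3.** The unknown matrices $\mathcal Q$ are progressively measurable. For positive constants $\sigma_\Omega,\sigma_a,\nu$,

$$
\|\mathcal Q_\Omega\|\le\sigma_\Omega,\qquad\|\mathcal Q_a\|\le\sigma_a,\qquad \nu\mathbf I_3\preceq\mathcal Q_i\mathcal Q_i^\top\preceq\mathbf I_3 .
$$

The level $\rho>0$ is known, deterministic, and $C^1$, with $-\ell\rho\le\dot\rho\le0$ for some $\ell\ge0$.

A fixed sensor has constant $\rho$. Exact features fit (2) after independent noise, called dither, is added to them.

### A. Estimates, Errors, and Innovations

For an estimate $(\hat R,\hat P,\hat V)$, define

$$
\tilde R=R\hat R^\top,\qquad e_P=P-\hat P,\qquad\tilde V=V-\tilde R\hat V .
$$

Let $\theta\in[0,\pi]$ and $u$ be the angle and a unit axis of $\tilde R$. Put $U=1-\cos\theta=2\|\tilde R\|_{\rm I}$ and $W=2-U$. Then

$$
\tilde R=\mathbf I_3+\sin\theta[u]_\times+U[u]_\times^2,\qquad\sin^2\theta=UW,\qquad\|\mathbf I_3-\tilde R\|=\sqrt{2U}.\tag{4}
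$$

The filter uses two innovations:

$$
\begin{aligned}
d\Xi&=\sum s_i(\hat R\,dY_i)\times d_i,\\
d\Gamma&=(p_c-\hat P)dt-\frac1{s_T}\sum s_i\hat R\,dY_i-(\bar M^{-1}d\Xi)\times(p_c-\hat P).
\end{aligned}\tag{5}
$$

The process $\Xi$ and the first two terms of $d\Gamma$ are the usual attitude and position innovations [1], [2], [4]. The third term cancels the first-order effect of the attitude error on the position innovation.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on the features and their weights, on $\mathtt g,D,\bar v,\sigma_\Omega,\sigma_a,\nu,\ell$, and on the parameters $k_0,\omega_0,\xi,\epsilon$ introduced below. Define

$$
r^2=\frac1{s_T}+\frac{D^2}{\lambda}.
$$

**Lemma 2.** Under Assumptions 1–3:

1) $\Xi$ has drift $h=\sin\theta\,\bar Mu+U\,u\times Mu$. Its covariance rate lies between $\nu\rho^2\bar M$ and $\rho^2\bar M$.

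2) $\Gamma$ has drift $e_P+\Delta$, where $\|\Delta\|\le C(U+\sqrt U\|e_P\|)$. Its covariance rate is at most $\rho^2r^2(1+\|e_P\|/D)^2\mathbf I_3$.

*Proof.* Since $\hat Ry_i=\tilde R^\top(d_i+b)$, the drift of $\Xi$ is $\sum s_i(\tilde R^\top d_i)\times d_i$. By (4), this equals $h$. The covariance bounds follow from (3).

Put $\hat b=p_c-\hat P=b+e_P$. The drift of $\Gamma$ is $e_P+(\mathbf I_3-\tilde R^\top)b-(\bar M^{-1}h)\times\hat b$. The two terms $\sin\theta\,u\times b$ cancel and leave

$$
\Delta=-U[u]_\times^2b-U\big(\bar M^{-1}(u\times Mu)\big)\times b-(\bar M^{-1}h)\times e_P .
$$

The bound on $\Delta$ follows from $\|h\|\le C\sqrt U$.

For $w\in\mathbb R^3$, let $w'=\bar M^{-1}(\hat b\times w)$. By (3), the variance rate of $w^\top d\Gamma$ is at most

$$
\rho^2\sum s_i\Big\|\frac w{s_T}+d_i\times w'\Big\|^2=\rho^2\Big(\frac{\|w\|^2}{s_T}+w'^\top\bar Mw'\Big)\le\rho^2\Big(\frac1{s_T}+\frac{\|\hat b\|^2}\lambda\Big)\|w\|^2 .
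$$

Finally, $\|\hat b\|\le D+\|e_P\|$. ∎

## IV. Guaranteed Performance

Consider the five errors

$$
e_1=\tfrac14{\rm Tr}\{M(\mathbf I_3-\tilde R)\},\qquad[e_2,e_3,e_4]^\top=e_P+(\mathbf I_3-\tilde R^\top)b,\qquad e_5=\|\tilde V\|.
$$

The first four are exactly those constrained in [1], where $[e_2,e_3,e_4]^\top$ is written $\tilde R^\top\tilde P_\varepsilon$. By (4),

$$
0\le e_1\le\bar\lambda U/4,\qquad |e_i|\le\|e_P\|+D\sqrt{2U}\quad(i=2,3,4).\tag{6}
$$

Following [8], the performance requirement is

$$
|e_i(t)|<\xi_i(t)=(\xi_i^0-\xi_i^\infty)\exp(-\ell_it)+\xi_i^\infty,\qquad i=1,\dots,5,\tag{7}
$$

where $\ell_i>0$, $\xi_i^0>\xi_i^\infty\ge0$, and $|e_i(0)|<\xi_i^0$.

The achievable performance will depend on the IMU through

$$
\sigma^2=\sigma_a^2+\sigma_\Omega^2\bar v^2,\qquad\sigma_+^2=\sigma_a^2+\sigma_\Omega^2(\bar v+\xi)^2,\qquad\sigma_-^2=\sigma_a^2+\sigma_\Omega^2(\bar v^2-\xi^2).\tag{8}
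$$

Here $\xi>0$ is the largest velocity radius under consideration, and $\sigma_-$ is used only for $\xi<\bar v$. Both $\sigma_\pm$ tend to $\sigma$ as $\xi\to0$.

## V. Nonlinear Stochastic Navigation Filter

Choose any $k_0,\omega_0>0$, and set $k=k_0/\rho$ and $\omega=\omega_0/\sqrt\rho$. The proposed filter is

$$
\begin{cases}
d\hat R=\hat R[\circ\,dZ_\Omega]_\times+k[\circ\,d\Xi]_\times\hat R,\\
d\hat P=\hat V\,dt+\sqrt2\,\omega\,d\Gamma,\\
d\hat v=-[dZ_\Omega]_\times\hat v+dZ_a+\hat R^\top(\mathtt g\,dt+\omega^2d\Gamma),\\
\hat V=\hat R\hat v .
\end{cases}\tag{9}
$$

The attitude equation is a complementary filter [2]. The pair $(\sqrt2\omega,\omega^2)$ is the stationary Kalman–Bucy gain for a double integrator [13].

The first equation has locally Lipschitz coefficients and preserves the compact set $\mathbb{SO}(3)$. Given $\hat R$, the other equations are linear. Hence (9) has a unique global solution, adapted to the measurements [14, Ch. V].

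For $\delta\in(0,1)$ and $\xi>0$, define

$$
\begin{aligned}
q(t)&=\max\{r^2\omega_0,\ \sigma_+^2\omega_0^{-3}\}\,\rho(t)^{3/2},& L(t)&=\log\frac{1+\int_0^t\rho^{-1/2}}{\delta},\\
m_0&=\rho(0)^{-4}\big(1+\|e_P(0)\|^2+\|\tilde V(0)\|^2\big),\quad& t_\star&=\frac9{\omega(0)}\log\frac{m_0}\delta .
\end{aligned}\tag{10}
$$

For fixed $\delta$ and fixed initial errors, $t_\star\to0$ as $\rho(0)\to0$.

**Theorem 1.** Let Assumptions 1–3 hold, and fix $k_0,\omega_0,\xi>0$ and $\epsilon\in(0,1)$. There are constants $\rho_0,C,C_0>0$ such that, if $\rho(0)\le\rho_0$, the filter (9) has the following properties for every admissible motion and every initial estimate.

1) For all $t\ge0$,

$$
\mathbb E\bigg[\frac{\|\tilde R\|_{\rm I}^2}{\rho^2}+\frac{\|e_P\|^2}{\rho^{3/2}}+\frac{\|\tilde V\|^2}{\rho^{1/2}}\bigg]\le C\big(1+m_0\exp(-\omega(0)t/4)\big).\tag{11}
$$

2) For $\delta\in(0,1)$, put

$$
B_P^2=2\sqrt2\,q\,\big((1+\epsilon)L+C_0\big),\qquad B_V=\omega B_P,\qquad T^*=\inf\{t:B_V(t)\ge\xi\}\le\infty .
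$$

With probability at least $1-\delta$, simultaneously for all $t\in[t_\star,T^*)$,

$$
\|\tilde R\|_{\rm I}\le C\rho\big(L+\log(1/\rho)\big),\qquad\|e_P\|\le B_P,\qquad\|\tilde V\|\le B_V.\tag{12}
$$

*Proof.* Fix $\gamma\in(0,1/8]$ with $(1+\gamma)^3\le(1+\epsilon)(1-3\gamma)$. The threshold $\rho_0<1$ will be decreased finitely many times.

**Step 1: attitude.** From (1), (2), and (9),

$$
d\tilde R=\tilde R[\circ\,d\chi]_\times,\qquad d\chi=-k\,d\Xi-\hat R\,dn_\Omega.\tag{13}
$$

Here $\hat R\circ dn_\Omega=\hat R\,dn_\Omega$, because $dn_\Omega\times dn_\Omega=0$ and $n_\Omega$ has zero covariation with $\Xi$. By Lemma 2, the covariance rate $S$ of $\chi$ satisfies

$$
\nu k_0^2\lambda\mathbf I_3\preceq S\preceq\bar s\mathbf I_3,\qquad\bar s=\sigma_\Omega^2+k_0^2\bar\lambda .
$$

Put $s=u^\top Su$ and $\kappa=k\,u^\top\bar Mu\ge k_0\lambda/\rho$. The Itô correction in (13) is $\frac12\tilde R(S-{\rm Tr}\{S\}\mathbf I_3)dt$. Use $U=\frac12{\rm Tr}\{\mathbf I_3-\tilde R\}$ together with

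$$
-\tfrac12{\rm Tr}\{\tilde R[w]_\times\}=\sin\theta\,u^\top w,\qquad{\rm Tr}\{\tilde RS\}=\cos\theta\,{\rm Tr}\{S\}+Us .
$$

This gives

$$
\mathcal LU=-\kappa UW+\tfrac14W\,{\rm Tr}\{S\}-\tfrac14Us,\qquad\langle U\rangle'=UWs.\tag{14}
$$

At $\theta=\pi$ the drift equals $-s/2<0$. This is why no initial attitude has to be excluded.

Let $\eta=3\bar s\rho/(k_0\lambda)$, so that $3s/\eta\le\kappa$. We may assume $\eta\le1$. Define

$$
G=\frac U{W+\eta},\qquad\text{so that}\qquad U\le3G,\qquad1+G=\frac{2+\eta}{W+\eta}\le\frac C\rho .
$$

The partial derivatives of $G^2$ satisfy

$$
\partial_UG^2=\frac{2G(1+G)}{W+\eta},\qquad\partial_U^2G^2=\frac{2(1+G)(1+3G)}{(W+\eta)^2},\qquad\partial_tG^2\le2\ell G^2 .
$$

Itô's formula and (14) therefore yield

$$
\begin{aligned}
\mathcal LG^2&\le-2G^2(1+G)\Big(\kappa W+\frac s4\Big)+G^2(1+G)\frac{3sW}{W+\eta}+CG(1+G)\\
&\le-G^2(1+G)\Big(\kappa W+\frac s2\Big)+CG(1+G).
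\end{aligned}
$$

Since $\kappa W+s/2\ge c(W+\eta)/\rho$, the first term is at most $-cG^2/\rho$. Young's inequality then gives, for small $\rho_0$ and a constant $c_1>0$,

$$
\mathcal LG^2\le-\frac{c_1}\rho G^2+C\rho,\qquad\langle G^2\rangle'\le4\bar s\,G^3(1+G)^2.\tag{15}
$$

The second bound follows directly from (14). For $F=\rho^{-5/4}G^2$, we obtain

$$
\mathcal LF\le-\frac c\rho F+C\omega,\qquad\rho^{-2}U^2\le9\rho^{-3/4}F.\tag{16}
$$

**Step 2: position and velocity.** Since $\tilde V=V-R\hat v$, the inputs $\Omega$ and $a$ cancel from the error equations:

$$
\begin{aligned}
de_P&=\big(\tilde R^\top\tilde V+(\mathbf I_3-\tilde R^\top)V\big)dt-\sqrt2\,\omega\,d\Gamma,\\
d\tilde V&=(\mathbf I_3-\tilde R)\mathtt g\,dt-\omega^2\tilde R\,d\Gamma+R[dn_\Omega]_\times\hat v-R\,dn_a .
\end{aligned}\tag{17}
$$

Set $x_1=e_P/\sqrt q$, $x_2=\tilde V/(\omega\sqrt q)$, and

$$
A=\begin{bmatrix}-\sqrt2&1\\-1&0\end{bmatrix}\otimes\mathbf I_3,\qquad\Sigma=\begin{bmatrix}\sqrt2&1\\1&\sqrt2\end{bmatrix}\otimes\mathbf I_3,\qquad\Lambda=\tfrac12x^\top\Sigma^{-1}x .
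$$

Direct multiplication and the Cauchy–Schwarz inequality give

$$
A\Sigma+\Sigma A^\top=-\sqrt2\,\Sigma,\qquad\|e_P\|^2\le2\sqrt2\,q\Lambda,\qquad\|\tilde V\|^2\le2\sqrt2\,q\omega^2\Lambda.\tag{18}
$$

The drift of $x$ is $\omega Ax+f$, where

$$
\begin{aligned}
f_1&=\omega(\tilde R^\top-\mathbf I_3)x_2+\frac{(\mathbf I_3-\tilde R^\top)V-\sqrt2\omega\Delta}{\sqrt q}-\frac{3\dot\rho}{4\rho}x_1,\\
f_2&=\omega(\mathbf I_3-\tilde R)x_1+\frac{(\mathbf I_3-\tilde R)\mathtt g-\omega^2\tilde R\Delta}{\omega\sqrt q}-\frac{\dot\rho}{4\rho}x_2 .
\end{aligned}
$$

By Lemma 2, (4), and $2\rho^{-1/4}\sqrt U\le\rho^{1/4}+\rho^{-3/4}U$,

$$
\|f\|\le C\omega\big[(\sqrt\rho+\sqrt U)\|x\|+\rho^{1/4}+\rho^{-3/4}U\big].
$$

For the noise, note that $q\ge\rho^2r^2\omega$, $q\ge\sigma_+^2/\omega^3$, and $\|\hat v\|\le\bar v+\|\tilde V\|$. The variance rate of $w_1^\top dx_1+w_2^\top dx_2$ is thus at most

$$
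\omega\,\vartheta_0\big(\|\sqrt2w_1+\tilde R^\top w_2\|^2+\|w_2\|^2\big),\qquad\vartheta_0=\max\Big\{1+\frac{\|e_P\|}D,\ \frac{\bar v+\|\tilde V\|}{\bar v+\xi}\Big\}^2 .
$$

The expression in parentheses equals $\sqrt2\,w^\top\Sigma w+2\sqrt2\,w_1^\top(\tilde R^\top-\mathbf I_3)w_2$. Hence the covariance rate of $x$ is at most $\sqrt2\,\omega\vartheta\Sigma$, with

$$
\vartheta=(1+C\sqrt U)\vartheta_0\le C(1+\sqrt\rho\,\Lambda).
$$

By (18), $\mathcal L\Lambda\le-\sqrt2\omega\Lambda+C\sqrt\Lambda\|f\|+3\sqrt2\omega\vartheta$. Young's inequality now yields

$$
\begin{aligned}
\mathcal L\Lambda&\le-\sqrt2\,\omega\big(1-\gamma-C\sqrt\rho-C\sqrt U\big)\Lambda+C\omega+C\rho^{-2}U^2,\\
\langle\Lambda\rangle'&\le2\sqrt2\,\omega\vartheta\Lambda .
\end{aligned}\tag{19}
$$

**Step 3: a global Lyapunov function.** For large attitude errors, (19) allows $\Lambda$ to grow. The faster decay of $G^2$ compensates for this in

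$$
\mathbb V=(1+G^2)\Lambda+F .
$$

In (19), use $C\sqrt\rho\le1/8$ and $C\sqrt U\le1/4+C'U^2$. Since $(1+G^2)U^2\le13G^2$,

$$
(1+G^2)\mathcal L\Lambda\le-\frac\omega2(1+G^2)\Lambda+C\omega G^2\Lambda+C\omega+C\rho^{-3/4}F .
$$

By (15),

$$
\Lambda\,\mathcal LG^2\le-c_1\rho^{-1}G^2\Lambda+C\rho\Lambda .
$$

By Cauchy–Schwarz, (15), (19), and $1+G\le C/\rho$, the covariation rate satisfies

$$
\begin{aligned}
|\langle\Lambda,G^2\rangle'|&\le\big[\rho^{-1}G^2\Lambda\big]^{1/2}\big[C\omega(1+\sqrt\rho\Lambda)G(1+G)\big]^{1/2}\\
&\le\frac{c_1}{2\rho}G^2\Lambda+C\omega(1+\sqrt\rho\Lambda)(1+G^2).
\end{aligned}
$$

Add these three inequalities and the drift bound in (16). For small $\rho_0$:

- $-c_1G^2\Lambda/(2\rho)$ absorbs $C\omega G^2\Lambda$;
- half of $-\frac\omega2(1+G^2)\Lambda$ absorbs $C\rho\Lambda+C\omega\sqrt\rho(1+G^2)\Lambda$;
- half of $-cF/\rho$ absorbs $C\rho^{-3/4}F+C\omega G^2$.

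Consequently, for some $C_1\ge1$,

$$
\mathcal L\mathbb V\le\frac\omega4(C_1-\mathbb V),\qquad\mathbb V(0)\le C\sqrt{\rho(0)}\,m_0\le m_0/3.\tag{20}
$$

Moreover, (15) gives $\mathcal L(G^2/\rho^2)\le(c/\rho)(C-G^2/\rho^2)$, and $G(0)^2/\rho(0)^2\le Cm_0$. Part 1 of Lemma 1, applied to $\mathbb V$ and to $G^2/\rho^2$, proves (11).

**Step 4: the envelopes.** Let $\tau$ be the first time at which $\mathbb V\le2C_1$. Before $\tau$, (20) gives $\mathcal L\mathbb V\le-\omega(0)\mathbb V/8$. Optional stopping yields

$$
\mathbb P\{\tau>t\}\le(m_0/3)\exp(-\omega(0)t/8).
$$

Thus $\tau$ is almost surely finite, and $\tau\le t_\star-1/\omega(0)$ with probability at least $1-\delta/3$. At time $\tau$, we have $\Lambda+F\le2C_1$, and therefore $U\le C\rho^{5/8}$.

Let $\tau'$ be the first time $t\ge\tau$ at which

$$
t\ge T^*,\qquad\text{or}\qquad U\ge\rho^{1/3},\qquad\text{or}\qquad2\sqrt2\,q\omega^2\Lambda\ge\xi^2 .
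$$

On $[\tau,\tau')$, we have $W\ge1$, $G\le\rho^{1/3}$, $\|\tilde V\|\le\xi$, and $\|e_P\|\le\xi/\omega$. For small $\rho_0$, it follows that $\vartheta\le1+\gamma$ and that the factor $1-\gamma-C\sqrt\rho-C\sqrt U$ in (19) is at least $1-2\gamma$. Also, (15) gives $\langle F\rangle'\le C\rho^{-11/12}F$.

Put $\mathbb W=\Lambda+F$ and $p=(1-3\gamma)/(1+\gamma)^2$, and note that

$$
\langle\mathbb W\rangle'\le(1+\gamma)\langle\Lambda\rangle'+(1+1/\gamma)\langle F\rangle' .
$$

On $[\tau,\tau')$, (16) and (19) imply

$$
\begin{aligned}
\mathcal L\mathbb W+\frac p2\langle\mathbb W\rangle'&\le-\sqrt2\gamma\omega\Lambda-\big(c\rho^{-1}-C\rho^{-11/12}\big)F+C\omega\\
&\le\sqrt2\gamma\omega\,(C-\mathbb W).
\end{aligned}\tag{21}
$$

On the same interval, (14) and $3s/\eta\le\kappa$ show that $H=U/\eta$ satisfies

$$
\mathcal LH+\tfrac12\langle H\rangle'\le-\big(\tfrac56\kappa W-\ell\big)H+\frac C\rho\le\frac{k_0\lambda}{2\rho}(C-H).\tag{22}
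$$

Apply part 2 of Lemma 1 to (21) with $l=(1+\gamma)L+C_2$, and to (22) with $l+\frac12\log(1/\rho)$. By (10),

$$
e^{-(1+\gamma)L(0)}\le\delta,\qquad\int_0^\infty\rho^{-1/2}e^{-(1+\gamma)L}dt\le\delta/\gamma .
$$

A large constant $C_2$ therefore makes each exceptional probability at most $\delta/3$. Outside these events, for $t\in[\tau,\tau']$,

$$
\mathbb W(t)\le(1+\epsilon)L(t)+C_0,\tag{23}
$$

$$
\frac{U(t)}{\rho(t)}\le C\rho(\tau)^{-3/8}\exp\Big(-\frac{c(t-\tau)}{\rho(\tau)}\Big)+C\Big(L(t)+\log\frac1{\rho(t)}\Big).\tag{24}
$$

Inequality (23) defines $C_0$. The constants in (21) and (22) do not involve $T^*$, so this definition is not circular.

Let $t\in[\tau,\tau']$ with $t<T^*$. Then $\sqrt\rho L\le C$, so (24) gives $U\le C\sqrt\rho<\rho^{1/3}$. Likewise, (23) gives $2\sqrt2q\omega^2\Lambda\le B_V^2<\xi^2$. Hence $\tau'\ge T^*$.

The position and velocity bounds in (12) now follow from (18) and (23). For $t\ge t_\star$, we have $t-\tau\ge1/\omega(0)\ge c\sqrt{\rho(\tau)}$. The first term in (24) is then bounded by a constant, which proves the attitude bound. ∎

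The high gains can cause peaking before $t_\star$. To meet (7) from $t=0$, we use the following **start-up rule**. The filter runs from time zero, but on a short interval $[0,t_1)$ the reported estimate is that of an uncorrected copy of (9), with $k=\omega=0$.

For that copy, the coefficients of (13) and (17) have linear growth, uniformly over admissible motions. The standard moment estimate shows that the largest change of its errors on $[0,t_1]$ has second moment $O(t_1)$. Also, $b$ is $\bar v$-Lipschitz. Since $|e_i(0)|<\xi_i^0$, one can fix $t_1>0$ so that (7) holds on $[0,t_1)$ with probability at least $1-\delta/2$. For small $\rho(0)$, Theorem 1 with risk $\delta/2$ has $t_\star\le t_1$.

**Corollary 1 (exact features).** Let Assumptions 1 and 2 and the IMU noise bounds hold, and let the features be exact. Fix $k_0,\omega_0>0$, $\delta\in(0,1)$, any initial estimate, and PPFs as in (7), possibly with $\xi_i^\infty=0$. Add dither with $\mathcal Q_i=\mathbf I_3$ and $\rho(t)=\rho(0)\exp(-\ell t)$, where $\ell=5\max_i\ell_i$. If $\rho(0)$ is small enough, the filter with the start-up rule satisfies (7) for all $t\ge0$ with probability at least $1-\delta$. All five errors tend to zero exponentially in the mean square.

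*Proof.* Use Theorem 1 with $\xi=1$, $\epsilon=1/2$, and risk $\delta/2$. Here $L\le C+\log(1/(\delta\rho))$, so $T^*=\infty$ for small $\rho(0)$. By (6) and (12), for $t\ge t_1$ and small $\rho(0)$,

$$
|e_i|\le\rho^{1/5}<\xi_i^0\exp(-\ell_it)\le\xi_i(t).
$$

Mean-square convergence follows from (6) and (11). ∎

**Remark 1.** Corollary 1 treats the sensor model of [1, Theorem 1]. It needs neither bounded transformed errors nor an excluded set of attitudes. It adds a velocity funnel and replaces ultimate boundedness by convergence. The funnel guarantee has confidence $1-\delta$, and the gains grow as the dither vanishes.

## VI. Limits of Guaranteed Performance

A *causal estimator* is any possibly randomized estimate adapted to the outputs (2). It may have unlimited memory and may know all noise parameters. The next proof uses many independent two-point tests, as in the sup-norm lower bounds of Korostelev [15] and Donoho [16]. The part specific to navigation is the pair of motions being tested.

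**Theorem 2.** Let Assumptions 1 and 3 hold with $\mathcal Q_\Omega=\sigma_\Omega\mathbf I_3$, $\mathcal Q_a=\sigma_a\mathbf I_3$, and $\mathcal Q_i=\mathbf I_3$. Fix $\xi\in(0,\bar v)$ and $\epsilon\in(0,1)$. There are constants $\rho_1,L_1>0$ with the following property. Suppose that

$$
0<\rho_*\le\min\{\rho_1,\rho(T)\},\qquad L_1\le L_*\le\log(T/\sqrt{\rho_*}),
$$

and that the radii

$$
\underline B_P^2=2\sqrt2\,\sigma_-^{1/2}(r\rho_*)^{3/2}L_*,\qquad\underline B_V^2=2\sqrt2\,\sigma_-^{3/2}(r\rho_*)^{1/2}L_*\tag{25}
$$

satisfy $\underline B_V\le\xi$. Then every causal estimator has a smooth deterministic admissible motion for which

$$
\mathbb P\big\{\|e_P\|\le(1-\epsilon)\underline B_P\text{ on }[T/2,T]\big\}\le\exp\big(-\exp(\epsilon L_*/2)\big).
$$

The same holds, for a possibly different motion, with $\tilde V$ and $\underline B_V$ in place of $e_P$ and $\underline B_P$.

*Proof.* Put $\mu=1-\epsilon/2$. Choose $\gamma\in(0,1)$ so small that

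$$
\mu(1+\gamma)<1,\qquad\mu_1:=\frac{\mu^2(1+\gamma)}{(1-\gamma)^2}<1-\frac{2\epsilon}3 .
$$

Define

$$
D_1=(1-\gamma)D,\qquad r_1^2=\frac1{s_T}+\frac{D_1^2}\lambda,\qquad v_1^2=\bar v^2-\xi^2,\qquad\omega_*^2=\frac{\sigma_-}{r\rho_*}.
$$

Then $r_1\ge(1-\gamma)r$ and $\underline B_V=\omega_*\underline B_P$.

**Step 1: a displacement profile.** On $t\le0$, consider $\varphi(t)=\exp(t/\sqrt2)\cos(t/\sqrt2-\varphi_0)$. It satisfies $|\dot\varphi|\le1$ and $\varphi^2+\ddot\varphi^2=\exp(\sqrt2t)$. For the position claim take $\varphi_0=0$, so that $\varphi(0)=1$. For the velocity claim take $\varphi_0=\pi/4$, so that $\dot\varphi(0)=1$.

Cut this function off far to the left, and continue it smoothly to zero on the right. This produces $\varphi\in C_c^\infty(-a_0,a_0)$, unchanged near $0$ from the left, with

$$
|\dot\varphi|\le1+\gamma,\qquad\int_{-a_0}^0(\varphi^2+\ddot\varphi^2)\le\frac{1+\gamma}{\sqrt2}.\tag{26}
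$$

Both $a_0$ and $\varphi$ are independent of $\rho_*$, $L_*$, and $T$.

For large $L_1$, the interval $[T/2,T]$ contains at least $c\exp(L_*)$ disjoint windows of length $2a_0/\omega_*$. In the window centered at $t_j$, set

$$
z=\mu\underline B_P\,\varphi(\omega_*(t-t_j)),\qquad\phi=\arctan\frac{D_1z}{\lambda r_1^2},\qquad\zeta=\frac{v_1\sigma_\Omega^2}{\sigma_-^2}\ddot z .
$$

Since $\underline B_V\le\xi$,

$$
|z|+|\phi|\le C\sqrt{\rho_*},\qquad|\dot z|\le\mu(1+\gamma)\xi,\qquad|\dot\phi|\le C,\qquad|\ddot z|\le C/\sqrt{\rho_*}.\tag{27}
$$

**Step 2: two motions.** In this proof, $u$ is a unit eigenvector of $\bar M$ for $\lambda$, and $w\perp u$ is a unit vector. For a frequency $N$, put

$$
n_1=\exp(Nt[w]_\times)u,\qquad n_2=w\times n_1,\qquad b_0=D_1u\times w .
$$

Then $\dot n_1=Nn_2$, $\dot n_2=-Nn_1$, $n_1\times n_2=w$, and $u\times b_0=-D_1w$. With $E_\pm=\exp(\pm\phi[u]_\times)$, define

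$$
R_\pm=E_\pm\exp\Big(\pm\frac\zeta N[n_2]_\times\Big),\qquad P_\pm=p_c-b_0+\frac{v_1}NE_\pm n_1\pm zw.\tag{28}
$$

The vehicle follows a small circle at speed $v_1$. The slow rotation $E_\pm$ hides part of the displacement from the vision unit. The fast rotation hides part of its acceleration from the accelerometer.

The frequency $N$ is chosen last. Terms written $O(1/N)$ are uniform in time and in $j$, with all other parameters fixed.

Differentiation gives $V_\pm=v_1E_\pm n_2\pm\dot zw+O(1/N)$. Hence

$$
\|p_c-P_\pm\|\le D_1+|z|+O(1/N),\qquad\|V_\pm\|\le\sqrt{v_1^2+\dot z^2}+v_1|\phi|+O(1/N).
$$

By (27), both motions are admissible for small $\rho_1$ and large $N$. Near the ends of a window, both equal the motion with $z=0$, which we also use outside the windows. Every choice of one sign per window thus gives a smooth admissible motion.

At time $t_j$, the position and velocity profiles give, respectively,

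$$
\|P_+-P_-\|=2\mu\underline B_P+O(1/N),\qquad\|R_+^\top V_+-R_-^\top V_-\|=2\mu\underline B_V\cos\phi+O(1/N).
$$

For small $\rho_1$ and large $N$, these distances exceed $2(1-\epsilon)\underline B_P$ and $2(1-\epsilon)\underline B_V$. Note that $\|\tilde V\|=\|R^\top V-\hat R^\top\hat V\|$. Therefore, whenever the estimate has the stated accuracy at $t_j$, choosing the nearer candidate recovers the sign.

**Step 3: the sensor signals.** Write a superscript $\sharp$ for half the difference between the $+$ and $-$ signals. From (28),

$$
\Omega^\sharp=-\zeta n_1+\dot\phi u+O(1/N).
$$

Expanding $a_\pm=R_\pm^\top(\ddot P_\pm-\mathtt g)$ gives

$$
a_\pm=-Nv_1n_1\mp v_1\zeta w\pm2v_1\dot\phi\,u\times n_2+E_\pm^\top(\pm\ddot zw-\mathtt g)+O(1/N).
$$

The term of order $N$ is common to both signs, so

$$
a^\sharp=(\ddot z\cos\phi-v_1\zeta)w+2v_1\dot\phi\,u\times n_2+\sin\phi\,u\times\mathtt g+O(1/N).
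$$

Similarly, $y_{i,\pm}=E_\pm^\top(d_i+b_0\mp zw)+O(1/N)$, and so

$$
y_i^\sharp=-\sin\phi\,u\times d_i+(D_1\sin\phi-z\cos\phi)w+O(1/N).
$$

By (3) and the choice of $\phi$,

$$
\begin{aligned}
\sum s_i\|y_i^\sharp\|^2&=\lambda\sin^2\phi+s_T(z\cos\phi-D_1\sin\phi)^2+O(1/N)\\
&=\frac{z^2\cos^2\phi}{r_1^2}+O(1/N).
\end{aligned}
$$

By (27), for large $N$ the pair $(\Omega^\sharp,a^\sharp)$ differs from $(-\zeta n_1,(\ddot z-v_1\zeta)w)$ by at most $C$. Over one window, this remainder has $L^2$ norm at most $C\rho_*^{1/4}$. The choice of $\zeta$ gives

$$
\frac{\zeta^2}{\sigma_\Omega^2}+\frac{(\ddot z-v_1\zeta)^2}{\sigma_a^2}=\frac{\ddot z^2}{\sigma_-^2}.
$$

Define

$$
\mathcal I_j^2=\int_{t_j-a_0/\omega_*}^{t_j}\Big(\frac{\|\Omega^\sharp\|^2}{\sigma_\Omega^2}+\frac{\|a^\sharp\|^2}{\sigma_a^2}+\frac{\sum s_i\|y_i^\sharp\|^2}{\rho(t)^2}\Big)dt .
$$

Over the same interval, (25) and (26) give

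$$
\int\Big(\frac{\ddot z^2}{\sigma_-^2}+\frac{z^2}{r_1^2\rho_*^2}\Big)dt\le\frac{\mu^2\underline B_P^2}{(1-\gamma)^2(r\rho_*)^2\omega_*}\cdot\frac{1+\gamma}{\sqrt2}=2\mu_1L_* .
$$

Since $\rho(t)\ge\rho_*$ on $[0,T]$, the triangle inequality in $L^2$ yields $\mathcal I_j\le\sqrt{2\mu_1L_*}+1$ for small $\rho_1$ and large $N$.

**Step 4: repeated tests.** Choose the signs independently and uniformly. Condition on the estimator's randomization and on all signs and data before window $j$. The data from the start of this window until $t_j$ consist of Brownian noise plus one of two equally likely deterministic drifts.

By the Cameron–Martin formula, the log-likelihood ratio is Gaussian with mean $\pm2\mathcal I_j^2$ and variance $4\mathcal I_j^2$. Every test thus errs with probability at least $\Phi(-\mathcal I_j)$, where $\Phi$ is the standard normal distribution function. Because $\mu_1<1-2\epsilon/3$, this is at least $\exp(-(1-2\epsilon/3)L_*)$ for large $L_1$.

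Successive conditioning bounds the probability of being accurate at every $t_j$ by

$$
\exp\big(-c\exp(2\epsilon L_*/3)\big)\le\exp\big(-\exp(\epsilon L_*/2)\big).
$$

Some deterministic choice of signs does no better than this average. ∎

**Corollary 2 (narrowest funnels).** Fix $\delta\in(0,1)$. Let $\rho$ be constant in time, and let $T=T(\rho)\ge1$ satisfy $\sqrt\rho\log T\to0$ as $\rho\to0$. Let $B_P^{\rm opt}$ be the infimum of the radii within which some causal estimator keeps $e_P$ on $[T/2,T]$ with probability at least $1-\delta$, uniformly over the motions and noises allowed by Assumptions 1–3. Define $B_V^{\rm opt}$ likewise for $\tilde V$. Then, as $\rho\to0$,

$$
(B_P^{\rm opt})^2\sim2\sqrt2\,\sigma^{1/2}(r\rho)^{3/2}\log\frac T{\sqrt\rho},\qquad(B_V^{\rm opt})^2\sim2\sqrt2\,\sigma^{3/2}(r\rho)^{1/2}\log\frac T{\sqrt\rho}.
$$

The filter (9), with $\omega_0=\sqrt{\sigma/r}$ and any $k_0>0$, attains both simultaneously.

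*Proof.* Start the filter with $\hat P=p_c$ and $\hat v=0$, so that $t_\star\to0$ uniformly over admissible motions. Fix $\xi$ and $\epsilon$. Then

$$
q=(\sigma_+/\sigma)^2\sigma^{1/2}(r\rho)^{3/2},\qquad L(T)\sim\log(T/\sqrt\rho)\to\infty,\qquad B_V(T)\to0 .
$$

Hence $T<T^*$ for small $\rho$, and Theorem 1 gives the upper bounds. Theorem 2, with $\rho_*=\rho$ and $L_*=\log(T/\sqrt\rho)$, gives the lower bounds. Let $\rho\to0$ first, and then $\xi,\epsilon\to0$. ∎

**Corollary 3 (lifetime of fixed funnels).** Let Assumptions 1–3 hold. Fix PPFs as in (7), with all $\xi_i^\infty>0$ and $\xi:=\xi_5^\infty<\bar v$. Put

$$
\underline\Theta=\frac{\xi^2}{2\sqrt2\,\sigma_+^{3/2}r^{1/2}},\qquad\overline\Theta=\frac{\xi^2}{2\sqrt2\,\sigma_-^{3/2}r^{1/2}} .
$$

1) Let $0<\Theta<\Theta'\le\underline\Theta$ and $\delta\in(0,1)$, and choose $\omega_0^3=\xi^2/(2\sqrt2\,r^2\Theta')$. If $\rho(0)$ is small enough, the filter with the start-up rule satisfies (7) with probability at least $1-\delta$ on any interval $[0,T)$, $T\le\infty$, on which $\sqrt{\rho(t)}\log(1+t)\le\Theta$.

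2) Let $\Theta>\overline\Theta$, and let the noise be as in Theorem 2. There are $c',T_0>0$ such that, if $T\ge T_0$ and $\sqrt{\rho(T)}\log T\ge\Theta$, every causal estimator has an admissible motion for which (7) holds on $[T/2,T]$ with probability at most $\exp(-T^{c'})$.

*Proof.* For 1), the condition $\Theta'\le\underline\Theta$ gives $\omega_0^2\ge\sigma_+/r$. Thus $q=r^2\omega_0\rho^{3/2}$ and

$$
B_V^2=\frac{\xi^2}{\Theta'}\sqrt\rho\,\big((1+\epsilon)L+C_0\big).
$$

With risk $\delta/2$, we have $L\le\log(1+t)+\log(2/(\delta\sqrt\rho))$. Choose $\epsilon$ with $(1+\epsilon)\Theta<\Theta'$. For small $\rho(0)$, this gives $B_V<\xi$ on $[0,T)$, so $T\le T^*$. By (6) and (12), the other four errors are $O(\rho^{1/4})$ on $[t_1,T)$, and hence below $\xi_i^\infty$.

For 2), choose $\xi'\in(\xi,\bar v)$ so close to $\xi$ that the corresponding constant $\overline\Theta'$ is below $\Theta$. Choose $\epsilon$ with $(1-\epsilon)\xi'>\xi$. Apply Theorem 2 with $\xi'$ in place of $\xi$, $L_*=\log T$, and $\sqrt{\rho_*}=\overline\Theta'/\log T$. Its hypotheses hold for large $T$, with $\underline B_V=\xi'$. For large $T$, we also have $\xi_5(t)\le(1-\epsilon)\xi'$ on $[T/2,T]$. Take $c'=\epsilon/2$. ∎

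**Remark 2.** The gain in part 1 of Corollary 3 does not involve $\sigma_\Omega$, $\sigma_a$, or $\bar v$. These quantities enter only the conditions under which the guarantee holds. By (8),

$$
\overline\Theta/\underline\Theta\le\Big(\frac{\bar v+\xi}{\bar v-\xi}\Big)^{3/4},
$$

which is below $1.08$ for $\bar v=2$ m/s and $\xi=0.1$ m/s. Part 2 also shows that, at any constant $\rho>0$, no estimator can guarantee (7) forever with positive confidence over all admissible motions.

**Remark 3.** Optimality is over the whole class in Assumption 2, which, like [1], does not bound $\Omega$ or $a$. The motions (28) use this freedom. For a smaller class with known input bounds, Theorem 1 remains valid, but its optimality is not claimed. No optimality is claimed for the attitude envelope, and sampled implementations of (9) are not analyzed here.

## VII. Conclusion

A navigation filter on $\mathbb{SE}_2(3)$ has been given for noisy IMU and feature measurements. For bounded position and speed and small feature noise, it is exponentially bounded in the mean square from every initial estimate. It also confines attitude, position, and velocity with prescribed confidence up to an explicit horizon. When $\log T=o(\rho^{-1/2})$, the narrowest position and velocity funnels depend asymptotically on the vehicle, the feature geometry, and the IMU only through $1/s_T+D^2/\lambda$ and $\sigma_a^2+\bar v^2\sigma_\Omega^2$, and the filter attains them. The exact lifetime constant for a fixed velocity radius, which lies between $\underline\Theta$ and $\overline\Theta$, remains open.

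## References

[1] H. A. Hashim, M. Abouheaf, and M. A. Abido, "Geometric stochastic filter with guaranteed performance for autonomous navigation based on IMU and feature sensor fusion," *Control Engineering Practice*, vol. 116, 104926, 2021.

[2] R. Mahony, T. Hamel, and J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Trans. Automatic Control*, vol. 53, no. 5, 2008.

[3] A. Barrau and S. Bonnabel, "The invariant extended Kalman filter as a stable observer," *IEEE Trans. Automatic Control*, vol. 62, no. 4, 2017.

[4] M. Wang and A. Tayebi, "Hybrid nonlinear observers for inertial navigation using landmark measurements," *IEEE Trans. Automatic Control*, vol. 65, no. 12, 2020.

[5] S. Berkane, "Aided inertial navigation systems: A tutorial using modern Lie group methods," arXiv:2603.07143, 2026.

[6] A. Barrau and S. Bonnabel, "Intrinsic filtering on Lie groups with applications to attitude estimation," *IEEE Trans. Automatic Control*, vol. 60, no. 2, 2015.

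[7] H. A. Hashim, "GPS-denied navigation: Attitude, position, linear velocity, and gravity estimation with nonlinear stochastic observer," arXiv:2104.09920, 2021.

[8] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Automatic Control*, vol. 53, no. 9, 2008.

[9] P. Del Moral, A. Kurtzmann, and J. Tugaut, "On the stability and the exponential concentration of extended Kalman–Bucy filters," arXiv:1606.08251, 2016.

[10] Z. Liu, S. Jafarpour, and Y. Chen, "Safety verification of nonlinear stochastic systems via probabilistic tube," arXiv:2503.03328, 2025.

[11] J. Baranowski, "High-probability ISS tubes for continuous-time state estimation," arXiv:2606.29536, 2026.

[12] E. Fischler and Z. Schuss, "Nonlinear filtering with optimal MTLL," arXiv:math/0703524, 2007.

[13] R. E. Kalman and R. S. Bucy, "New results in linear filtering and prediction theory," *Journal of Basic Engineering*, vol. 83, 1961.

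[14] P. Protter, *Stochastic Integration and Differential Equations*, 2nd ed. Springer, 2005.

[15] A. P. Korostelev, "An asymptotically minimax regression estimator in the uniform norm up to exact constant," *Theory of Probability and Its Applications*, vol. 38, 1993.

[16] D. L. Donoho, "Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery," *Probability Theory and Related Fields*, vol. 99, 1994.
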